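\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\newcommand{\pinf}{{+\infty}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~|~{#2}\big\}}
\newcommand{\si}{\sum_{i\in I}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
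\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Block-Iterative Signal Construction from Inconsistent
Nonlinear Equations under Arbitrary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}.
Combettes and Woodstock relaxed inconsistent systems of firmly
nonexpansive equations into a variational inequality. Their
block-iterative algorithm converges weakly if a solution exists and
every operator is activated at least once in every $K$ consecutive
iterations. We show that it suffices to activate every operator
infinitely often, and that this condition is necessary. The residual
of the last iterate is $o(1/\sqrt{\tau_n})$, where $\tau_n$ is computed
from the activation pattern and is at least the number of completed
sweeps. This order is optimal for every activation pattern. When there
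is no solution, the residual converges to its infimum and the norm of
the iterates tends to infinity. We also allow for unbounded delays in
the evaluation of the operators, and give an anchored variant which
converges strongly with residual $O(1/\tau_n)$.

\section{Introduction}
\label{sec:1}

Clipping, thresholding, low rank compression, and many other nonlinear
observations of a signal $x$ can be expressed through equations
$F_i(L_ix)=p_i$, in which $L_i$ is linear and $F_i$ is firmly
nonexpansive, that is, $\scal{u-w}{F_iu-F_iw}\geq\|F_iu-F_iw\|^2$ for
all $u$ and $w$. Noise and modeling errors tend to make such a system
inconsistent. Combettes and Woodstock \cite{CW} proposed to replace it
by the variational inequality below, which has the same solutions in
$C$ as the system whenever the latter has any.

\begin{problem}
\label{prob:1}
The data are a nonempty closed convex set $C$ in a real Hilbert space
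$\HH$, a nonempty finite family $(\omega_i)_{i\in I}$ of strictly
positive weights with sum $1$ and, for each $i\in I$, a real Hilbert
space $\GG_i$, a point $p_i\in\GG_i$, a bounded linear operator
$0\neq L_i\colon\HH\to\GG_i$, and a firmly nonexpansive operator
$F_i\colon\GG_i\to\GG_i$. One seeks
\begin{equation}
\label{e:vi}
x\in C\;\;\text{such that}\;\;(\forall y\in C)\;\;
\si\omega_i\scal{L_i(y-x)}{F_i(L_ix)-p_i}\geq 0.
\end{equation}
The set of solutions, which may be empty, is denoted by $Z$.
\end{problem}

A \emph{control} is a sequence $(I_n)_{n\in\NN}$ of nonempty subsets of
$I$. Set
\begin{equation}
\label{e:mu}
\chi=\si\omega_i\|L_i\|^2\quad\text{and}\quad
(\forall i\in I)\;\;\mu_i=\omega_i\|L_i\|^2/\chi.
\end{equation}
Given a control, $\gamma\in\left]0,2\right[$, and points $x_0$ and
$(t_{i,-1})_{i\in I}$ in $\HH$, the algorithm of \cite{CW} reads (see
Remark~\ref{r:w} about the weights)
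\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for every}\;i\in I_n\\
\left\lfloor\;
t_{i,n}=x_n-\gamma\|L_i\|^{-2}L_i^*\big(F_i(L_ix_n)-p_i\big)\right.\\
\text{for every}\;i\in I\smallsetminus I_n\\
\left\lfloor\;t_{i,n}=t_{i,n-1}\right.\\[1mm]
x_{n+1}=\proj_C\big(\si\mu_it_{i,n}\big).
\end{array}
\right.
\end{array}
\end{equation}
Their convergence result \cite[Proposition~4.6]{CW} states that
$(x_n)_{n\in\NN}$ converges weakly to a solution if $Z\neq\emp$ and,
for some integer $K\geq 1$,
\begin{equation}
\label{e:K}
(\forall n\in\NN)\quad I_n\cup\cdots\cup I_{n+K-1}=I.
\end{equation}
No rate is given. Condition \eqref{e:K} fails almost surely when
one of several indices is drawn independently and uniformly at each
iteration. It also fails when a costly operator is evaluated less and
less often. The weakest condition one can hope for is
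\begin{equation}
\label{e:R}
(\forall i\in I)\quad\menge{n\in\NN}{i\in I_n}\;\;\text{is infinite}.
\end{equation}

The result of \cite{CW} is derived from a fixed point theorem of
Combettes and Glaudin \cite[Theorem~3.2]{CG}, whose proof relies on
\eqref{e:K}. For gradient operators, \eqref{e:alg} belongs to the
Finito/MISO family \cite{Finito,MISO}, and residual rates for a damped
version under cyclic and reshuffled orders are found in \cite{Huang}.
The closest work without \eqref{e:K} that we know of is that of
Mishchenko, Iutzeler, and Malick \cite{MIM}, on an asynchronous version
for convex minimization in Euclidean spaces. They obtain sublinear
rates, and convergence of the iterates under unbounded delays when the
minimizer is unique. With several minimizers, they assume bounded
delays \cite[Theorem~3.4]{MIM}. In Problem~\ref{prob:1}, however, there
is in general no objective function, the dimension may be infinite, and
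saturating operators $F_i$ readily produce multiple solutions.

Our main result, Theorem~\ref{t:main}, describes the behavior of
\eqref{e:alg} under \eqref{e:R} alone, for all
$\gamma\in\left]0,2\right[$. The iterates converge weakly to a solution
if there is one, and $\|x_n\|\to\pinf$ otherwise. In both cases, the
residual of $x_n$ obeys an explicit bound in terms of a clock $\tau_n$
attached to the control. We show that \eqref{e:R} cannot be weakened
and that the order $1/\sqrt{\tau_n}$ is attained for each control. The
key fact is that the weighted mean distance from the current iterate to
the points at which the operators were last evaluated never increases.

Section~\ref{sec:2} introduces the clock and proves this monotonicity
property. Section~\ref{sec:3} treats the general fixed point problem of
\cite{CG}, first with block updates and then with delayed evaluations
and anchoring. Section~\ref{sec:4} applies these results to
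Problem~\ref{prob:1} and establishes their sharpness.

\section{Notation and preliminary results}
\label{sec:2}

\subsection{Notation}

We write $\NN^*=\NN\smallsetminus\{0\}$ and $\xi_+=\max\{\xi,0\}$. The
symbols $d_C$, $\proj_C$, and $N_C$ stand for the distance function,
the projector, and the normal cone operator of $C$. Let
$\alpha\in\left]0,1\right[$. An operator $T\colon\HH\to\HH$ is
\emph{$\alpha$-averaged} if \cite[Proposition~4.35]{BC}
\begin{equation}
\label{e:av}
(\forall x\in\HH)(\forall y\in\HH)\quad\|Tx-Ty\|^2\leq\|x-y\|^2
-\frac{1-\alpha}{\alpha}\|(x-Tx)-(y-Ty)\|^2.
\end{equation}

Let $T\colon\HH\to\HH$ be nonexpansive. We use three classical facts.
First, if $x_n-Tx_n\to 0$, then every weak sequential cluster point of
$(x_n)_{n\in\NN}$ lies in the closed convex set $\Fix T$
(demiclosedness, \cite[Corollary~4.28]{BC}). Second, if moreover
$\Fix T\neq\emp$ and $(\|x_n-z\|)_{n\in\NN}$ converges for every
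$z\in\Fix T$, then $(x_n)_{n\in\NN}$ converges weakly to a fixed point
(Opial's lemma, \cite[Lemma~2.47]{BC}). Third, the closure $D$ of the
range of $\Id-T$ is convex \cite{Pazy}. Its element of least norm $v$
is the \emph{minimal displacement vector} of $T$, and
\begin{equation}
\label{e:v}
(\forall g\in D)\quad\|g-v\|^2\leq\|g\|^2-\|v\|^2.
\end{equation}

In Sections~\ref{sec:2} and \ref{sec:3}, $I$ is a nonempty finite set
with $0\notin I$, $(\mu_i)_{i\in I}$ is any family in
$\left]0,1\right]$ with sum $1$, and $\mu=\min_{i\in I}\mu_i$.

\subsection{Schedules and their clocks}

In the next definition, $\pi_i(n)$ is the index of the iterate at which
the $i$th operator is evaluated in the formation of $x_n$.

\begin{definition}
A \emph{schedule} is a family $(\pi_i)_{i\in I}$ of nondecreasing maps
from $\NN^*$ to $\NN$ such that $\pi_i(n)<n$ for all $i$ and $n$. We
set $\pi=\min_{i\in I}\pi_i$. The schedule is \emph{recurrent} if
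$\pi(n)\to\pinf$, and \emph{prompt} if $\pi_i(n+1)\in\{\pi_i(n),n\}$
for all $i$ and $n$. Its \emph{clocks} are given by $\tau_0=\nu_0=0$
and
\begin{equation}
\label{e:clock}
(\forall n\in\NN^*)\quad\tau_n=1+\si\mu_i\tau_{\pi_i(n)}
\quad\text{and}\quad\nu_n=1+\min_{i\in I}\nu_{\pi_i(n)}.
\end{equation}
For each value $k$ taken by $(\nu_n)_{n\in\NN}$, we set
$n_k=\min\menge{n\in\NN}{\nu_n=k}$.
\end{definition}

The clock $\nu_n$ counts the epochs used in \cite{MIM}. The finer clock
$\tau_n$ is the one that appears in our main estimate.

\begin{lemma}
\label{l:clock}
For every schedule, the following hold:
\begin{enumerate}
\item\label{l:clocki}
Both clocks are nondecreasing and, for every $n\in\NN^*$,
$\nu_n=1+\nu_{\pi(n)}\leq 1+\nu_{n-1}$ and
$\nu_n\leq\tau_n\leq\nu_n/\mu$.
\item\label{l:clockii}
If the schedule is recurrent, then $\nu_n\to\pinf$ and
$\tau_n\to\pinf$.
\item\label{l:clockiii}
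Let $1\leq M\leq n$, let $\eta\in\RR$, and let $(\xi_j)_{j\in\NN}$ be
real numbers such that $\xi_j\leq\si\mu_i\xi_{\pi_i(j)}+\eta$ for
$M\leq j\leq n$. Then
$\xi_n-\eta\tau_n\leq\max_{\pi(M)\leq j<M}(\xi_j-\eta\tau_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:clocki}: We have $\tau_1=1$. If $\tau_0\leq\cdots\leq\tau_n$,
then $\pi_i(n)\leq\pi_i(n+1)\leq n$ yields $\tau_n\leq\tau_{n+1}$. The
same argument applies to $(\nu_n)_{n\in\NN}$, whence
$\nu_n=1+\nu_{\pi(n)}\leq 1+\nu_{n-1}$. The last two inequalities
follow by induction, since
$\nu_n-1\leq\si\mu_i\nu_{\pi_i(n)}\leq\nu_n-\mu$.

\ref{l:clockii}: A finite limit $k$ of $(\nu_n)_{n\in\NN}$ would
satisfy $k=1+k$.

\ref{l:clockiii}: Set $\zeta_j=\xi_j-\eta\tau_j$. For $M\leq j\leq n$,
we have $\zeta_j\leq\si\mu_i\zeta_{\pi_i(j)}$ and
$\pi(M)\leq\pi_i(j)<j$. The claim follows by induction on $j$.
\end{proof}

\subsection{Orbits}

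From now on, $T_0\colon\HH\to\HH$ is $\alpha_0$-averaged and the
operators $(T_i)_{i\in I}$ from $\HH$ to $\HH$ are $\alpha$-averaged.
Since \eqref{e:av} persists when the constant is increased, we take
$\alpha_0\geq 1/2$. Set
\begin{equation}
T=T_0\circ\si\mu_iT_i\quad\text{and}\quad
\theta=\frac{\alpha_0}{1-\alpha_0}+\frac{\alpha}{1-\alpha}.
\end{equation}
Given a schedule and $N\in\NN^*$, we call a sequence $(x_n)_{n\in\NN}$
in $\HH$ an \emph{$N$-orbit} if
\begin{equation}
\label{e:orbit}
(\forall n\geq N)\quad x_n=T_0\bigg(\si\mu_iT_ix_{\pi_i(n)}\bigg).
\end{equation}

The first lemma is a compact form of a computation made in the proof of
\cite[Theorem~3.2]{CG}.

\begin{lemma}
\label{l:diss}
Let $(u_i)_{i\in I}$ and $(u'_i)_{i\in I}$ be in $\HH$, and set
$x=T_0(\si\mu_iT_iu_i)$ and $x'=T_0(\si\mu_iT_iu'_i)$. Then
\begin{equation}
\|x-x'\|^2+\frac{1}{\theta}\si\mu_i\|(x-u_i)-(x'-u'_i)\|^2
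\leq\si\mu_i\|u_i-u'_i\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Set $a_i=u_i-u'_i$, $b_i=T_iu_i-T_iu'_i$, $b=\si\mu_ib_i$, $c=x-x'$,
$\theta_0=\alpha_0/(1-\alpha_0)\geq 1$, and
$\theta_1=\alpha/(1-\alpha)$. For every $w\in\HH$,
$\si\mu_i\|w-b_i\|^2=\|w-b\|^2+\si\mu_i\|b-b_i\|^2$. Using this with
$w=0$ and $w=c$, together with \eqref{e:av}, we get
\begin{align}
\|c\|^2&\leq\|b\|^2-\theta_0^{-1}\|c-b\|^2
\leq\si\mu_i\big(\|b_i\|^2-\theta_0^{-1}\|c-b_i\|^2\big)\nonumber\\
&\leq\si\mu_i\big(\|a_i\|^2-\theta_1^{-1}\|b_i-a_i\|^2
-\theta_0^{-1}\|c-b_i\|^2\big).
\end{align}
Finally, $\|c-a_i\|^2\leq\theta(\theta_1^{-1}\|b_i-a_i\|^2+
\theta_0^{-1}\|c-b_i\|^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}
Let $(x_n)_{n\in\NN}$ be an $N$-orbit and let $n\geq N$. For $i\in I$,
set
\begin{equation}
E_{i,n}=\menge{\pi_i(j)}{j\geq n\;\text{and}\;\pi_i(j)<n}\cup\{n\},
\end{equation}
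and let $\ell_{i,n}$ be the length of the polygonal line through the
points $(x_j)_{j\in E_{i,n}}$, taken in increasing order of $j$. The
\emph{lag} of the orbit at $n$ is $\rho_n=\si\mu_i\ell_{i,n}$.
\end{definition}

For a prompt schedule, $E_{i,n}=\{\pi_i(n),n\}$ and the lag is simply
\begin{equation}
\label{e:lag}
\rho_n=\si\mu_i\|x_n-x_{\pi_i(n)}\|.
\end{equation}
Property \ref{l:lagii} below can be viewed as a nonlinear counterpart
of the decrease of the $\ell^1$ residual in the push method for
PageRank \cite{ACL}.

\begin{lemma}
\label{l:lag}
Let $(x_n)_{n\in\NN}$ be an $N$-orbit. Then the following hold:
\begin{enumerate}
\item\label{l:lagi}
$(\forall n\geq N)$
$\|x_n-Tx_n\|\leq\si\mu_i\|x_n-x_{\pi_i(n)}\|\leq\rho_n$.
\item\label{l:lagii}
$(\rho_n)_{n\geq N}$ is nonincreasing.
\item\label{l:lagiii}
Suppose that $\Fix T\neq\emp$ and $\rho_n\to 0$. Then
$(\|x_n-z\|)_{n\in\NN}$ converges for every $z\in\Fix T$, and
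$(x_n)_{n\in\NN}$ converges weakly to a point in $\Fix T$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:lagi}: This follows from nonexpansiveness and the triangle
inequality.

\ref{l:lagii}: Let $n\geq N$ and $i\in I$. The line indexed by
$E_{i,n}\cup\{n+1\}$ has length $\ell_{i,n}+\|x_{n+1}-x_n\|$. This
index set contains $\pi_i(n)$ and the set $E_{i,n+1}$, whose least
element is $\pi_i(n+1)\geq\pi_i(n)$. Deleting vertices does not
lengthen a polygonal line, so
\begin{equation}
\label{e:poly}
\|x_{\pi_i(n+1)}-x_{\pi_i(n)}\|+\ell_{i,n+1}
\leq\ell_{i,n}+\|x_{n+1}-x_n\|.
\end{equation}
On the other hand, \eqref{e:orbit} gives
$\|x_{n+1}-x_n\|\leq\si\mu_i\|x_{\pi_i(n+1)}-x_{\pi_i(n)}\|$.
Multiplying \eqref{e:poly} by $\mu_i$ and summing therefore yields
$\rho_{n+1}\leq\rho_n$.

\ref{l:lagiii}: Let $z\in\Fix T$ and, for $n\geq N$, set
$E_n=\bigcup_{i\in I}E_{i,n}$ and $\delta_n=\max_{j\in E_n}\|x_j-z\|$.
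Each $\pi_i(n+1)$ lies in $E_n$, hence $\|x_{n+1}-z\|\leq\delta_n$.
Since $E_{n+1}\subset E_n\cup\{n+1\}$, we obtain
$\delta_{n+1}\leq\delta_n$. Moreover,
$0\leq\delta_n-\|x_n-z\|\leq\rho_n/\mu\to 0$. Thus
$(\|x_n-z\|)_{n\in\NN}$ converges, and we conclude by \ref{l:lagi} and
Opial's lemma.
\end{proof}

\section{Fixed point iterations under arbitrary schedules}
\label{sec:3}

\subsection{Block updates}

When all the operators are evaluated at every iteration, \ref{t:1ii}
and \ref{t:1iv} below are classical results of Pazy \cite{Pazy} and of
Baillon, Bruck, and Reich \cite{BBR}. The use of the contractions
$kT/(k+1)$ in the proof of \ref{t:1ii} follows Kohlberg and Neyman
\cite{KN}.

\begin{theorem}
\label{t:1}
Let $(x_n)_{n\in\NN}$ be an $N$-orbit for a prompt schedule, and let
$v$ be the minimal displacement vector of $T$.
\begin{enumerate}
\item\label{t:1i}
If $N=1$, then $(\forall y\in\HH)(\forall n\in\NN^*)$
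$\rho_n\leq\|y-Ty\|+\sqrt{\theta/\tau_n}\,\|x_0-y\|$.
\end{enumerate}
If the schedule is recurrent, then the following hold for any $N$:
\begin{enumerate}[resume]
\item\label{t:1ii}
$\rho_n\to\|v\|$, $x_n-Tx_n\to v$, and $x_n/\tau_n\to -v$.
\item\label{t:1iii}
If $\Fix T\neq\emp$, then $(x_n)_{n\in\NN}$ converges weakly to a point
in $\Fix T$ and $\tau_n\rho_n^2\to 0$.
\item\label{t:1iv}
If $\Fix T=\emp$, then $\|x_n\|\to\pinf$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y\in\HH$, let $(y_j)_{j\in\NN}$ be the $1$-orbit with $y_0=y$ for
the same schedule, and let $(\rho'_j)_{j\geq 1}$ be its lags. Since
$y_1=Ty$, Lemma~\ref{l:lag}\ref{l:lagii} gives
$\rho'_j\leq\rho'_1=\|y-Ty\|$. Fix $n\geq M\geq N$ and set
$\delta=(\rho_n-\|y-Ty\|)_+$. For $M\leq j\leq n$, it follows from
\eqref{e:lag} and Lemma~\ref{l:lag}\ref{l:lagii} that
\begin{equation}
\si\mu_i\|(x_j-x_{\pi_i(j)})-(y_j-y_{\pi_i(j)})\|
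\geq(\rho_j-\rho'_j)_+\geq\delta.
\end{equation}
By Jensen's inequality and Lemma~\ref{l:diss}, we may therefore apply
Lemma~\ref{l:clock}\ref{l:clockiii} with $\xi_j=\|x_j-y_j\|^2$ and
$\eta=-\delta^2/\theta$. This yields
\begin{equation}
\label{e:key}
(\tau_n-\tau_{M-1})\big(\rho_n-\|y-Ty\|\big)_+^2\leq
\theta\Big(\max_{\pi(M)\leq j<M}\|x_j-y_j\|^2-\|x_n-y_n\|^2\Big).
\end{equation}

\ref{t:1i}: Take $M=1$ in \eqref{e:key}.

\ref{t:1ii}: Since $\tau_n\to\pinf$, \eqref{e:key} with $M=N$ gives
$\lim\rho_n\leq\|y-Ty\|$ for every $y$, hence $\lim\rho_n\leq\|v\|$.
As $\|v\|\leq\|x_n-Tx_n\|\leq\rho_n$, the first two claims follow from
\eqref{e:v}.

For $k\in\NN^*$, let $z_k$ be the fixed point of $kT/(k+1)$ and set
$e_k=z_k-Tz_k$. Then $z_k=-ke_k$ and $Tz_k=-(k+1)e_k$. The inequality
$\|Tz_k\|\leq\|T0\|+\|z_k\|$ shows that $\|e_k\|\leq\|T0\|$. For
$y\in\HH$ and $g=y-Ty$, the monotonicity of $\Id-T$ gives
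$\|e_k\|^2\leq\scal{e_k}{g}+\scal{y}{g-e_k}/k$, so that
$\varlimsup\|e_k\|\leq\|g\|$. Thus $e_k\to v$ by \eqref{e:v}. Now fix
$n\geq N$ and set $w_n=\si\mu_ix_{\pi_i(n)}-x_n$. Lemma~\ref{l:diss}
with $u'_i=z_k$ implies that
\begin{equation}
\|x_n+(k+1)e_k\|^2\leq\si\mu_i\|x_{\pi_i(n)}+ke_k\|^2.
\end{equation}
Expanding, dividing by $2k$, and letting $k\to\pinf$, we obtain
$\|v\|^2\leq\scal{w_n}{v}$. Since $\|w_n\|\leq\rho_n$, it follows that
$\|w_n-v\|^2\leq\rho_n^2-\|v\|^2\to 0$. Finally,
\begin{equation}
x_n+\tau_nv=\si\mu_i\big(x_{\pi_i(n)}+\tau_{\pi_i(n)}v\big)+v-w_n.
\end{equation}
Given $\eta>0$, Lemma~\ref{l:clock}\ref{l:clockiii} therefore applies
to $\xi_j=\|x_j+\tau_jv\|$ for $M$ large, and it gives
$\varlimsup\xi_n/\tau_n\leq\eta$. Hence $x_n/\tau_n\to -v$.

\ref{t:1iii}: Here $v=0$, so weak convergence follows from \ref{t:1ii}
and Lemma~\ref{l:lag}\ref{l:lagiii}. Take $y\in\Fix T$ in
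\eqref{e:key}. Then $y_j=y$ for every $j$, and
\begin{equation}
\varlimsup_{n\to\pinf}\tau_n\rho_n^2\leq\theta\Big(
\sup_{j\geq\pi(M)}\|x_j-y\|^2-\lim_{n\to\pinf}\|x_n-y\|^2\Big).
\end{equation}
The right-hand side tends to $0$ as $M\to\pinf$.

\ref{t:1iv}: If $v\neq 0$, use $x_n/\tau_n\to -v$. If $v=0$, then
$x_n-Tx_n\to 0$, and a bounded subsequence would produce a fixed point
by demiclosedness.
\end{proof}

\subsection{Delayed evaluations}

Suppose that the evaluation of an operator takes an arbitrary number of
iterations, and that a new evaluation of that operator starts only from
an iterate which incorporates the previous one. This covers the
communication model of \cite{MIM}. Formally, we call a schedule
\emph{serial} if, for every $i\in I$,
\begin{equation}
\label{e:serial}
\pi_i(j')=j\quad\text{whenever $j<j'$ are consecutive values of
$\pi_i$}.
\end{equation}
Prompt schedules are serial. Some restriction of this kind is needed:
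if all the operators are $\Id$ and $\pi_i(n)=(n-2)_+$, then a $2$-orbit
alternates between the arbitrary points $x_0$ and $x_1$. As in
\cite{MIM}, the next proof starts from the iterate of an epoch which is
farthest from a solution.

\begin{theorem}
\label{t:2}
Let $(x_n)_{n\in\NN}$ be an $N$-orbit for a serial recurrent schedule,
and suppose that $\Fix T\neq\emp$. Then $(x_n)_{n\in\NN}$ converges
weakly to a point in $\Fix T$ and $\tau_n\rho_n^2\to 0$.
\end{theorem}
\begin{proof}
Fix $z\in\Fix T$ and set $m_k=\max\menge{\|x_j-z\|^2}{\nu_j=k}$. For
$k\geq\nu_N$, Lemma~\ref{l:diss} and
Lemma~\ref{l:clock}\ref{l:clockiii}, with $M=n_{k+1}$ and $\eta=0$,
give $m_k=\sup_{j\geq n_k}\|x_j-z\|^2$. Thus $(m_k)_{k\geq\nu_N}$ is
nonincreasing. Choose an integer $s\geq 2$ such that
$(1-\mu)^{s-1}\leq\mu/6$ and, for $k\geq\nu_N+s+2$, set
\begin{equation}
\varepsilon_k=(s+1)\sqrt{\theta\mu^{-s-1}(m_{k-s-1}-m_k)}.
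\end{equation}
Then $\sum_k\varepsilon_k^2<\pinf$. Fix such a $k$, pick $q$ with
$\nu_q=k$ and $\|x_q-z\|^2=m_k$, and set $b_j=\|x_j-x_q\|$ and
$h_j=m_{k-s-1}-\|x_j-z\|^2$.

Call $j$ an \emph{ancestor of order $r$} if it is obtained from $q$ by
$r$ applications of maps in $(\pi_i)_{i\in I}$. In that case
$\nu_j\geq k-r$. Hence $j>N$ and $h_j\geq 0$ when $r\leq s+1$. For an
ancestor $j$ of order $r\leq s$, Lemma~\ref{l:diss} gives
\begin{equation}
\si\mu_i\big(h_{\pi_i(j)}+\theta^{-1}\|x_j-x_{\pi_i(j)}\|^2\big)
\leq h_j,
\end{equation}
and all the terms are nonnegative. By induction on $r$, we get
$h_j\leq\mu^{-r}h_q$ and
$\|x_j-x_{\pi_i(j)}\|^2\leq\theta\mu^{-r-1}h_q$. Therefore
$b_j\leq\varepsilon_k$ for every ancestor $j$ of order at most $s+1$.
In particular, $\|x_q-Tx_q\|\leq\varepsilon_k$ by
Lemma~\ref{l:lag}\ref{l:lagi}.

Set $q_0=q$ and $q_{r+1}=\pi(q_r)$ for $0\leq r<s$, so that
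$\nu_{q_r}=k-r$. Let $q_s\leq j\leq q$. Choose $r<s$ with
$q_{r+1}\leq j\leq q_r$, and $i\in I$ with $\pi_i(q_r)=q_{r+1}$. Then
$\pi_i(q_{r+1})\leq\pi_i(j)\leq q_{r+1}$. By \eqref{e:serial}, these
two bounds are consecutive values of $\pi_i$, so $\pi_i(j)$ equals one
of them. Both are ancestors of order at most $s+1$, whence
$b_{\pi_i(j)}\leq\varepsilon_k$. Using in turn
$\|x_j-x_{\pi_i(j)}\|\leq\rho_j/\mu\leq\rho_{q_s}/\mu$ and
$\|x_j-Tx_q\|\leq\sum_{l\in I}\mu_lb_{\pi_l(j)}$, we deduce that
\begin{equation}
b_j\leq\varepsilon_k+\rho_{q_s}/\mu\quad\text{and}\quad
b_j\leq 2\varepsilon_k+(1-\mu)\max_{l\in I}b_{\pi_l(j)}.
\end{equation}
With $\beta_r=\max_{q_r\leq j\leq q}b_j$, this gives
$\beta_s\leq\varepsilon_k+\rho_{q_s}/\mu$ and
$\beta_r\leq 2\varepsilon_k+(1-\mu)\beta_{r+1}$ for $r<s$. Hence
\begin{equation}
\beta_1\leq 2\varepsilon_k/\mu+(1-\mu)^{s-1}\beta_s
\leq 3\varepsilon_k/\mu+\rho_{q_s}/6.
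\end{equation}

Each set $E_{i,q}$ has at most three elements. Otherwise there would be
consecutive values $\pi_i(q)<j<j'$ of $\pi_i$ with $j'<q$, and
\eqref{e:serial} would give $\pi_i(j')=j>\pi_i(q)$, contradicting
monotonicity. Since $q\in E_{i,q}\subset[q_1,q]$, we obtain
$\rho_q\leq 3\beta_1$. Lemma~\ref{l:lag}\ref{l:lagii} now yields
\begin{equation}
\rho_{n_{k+1}}^2\leq\rho_q^2\leq
\big(9\varepsilon_k/\mu+\rho_{n_{k-s}}/2\big)^2
\leq 162\,\varepsilon_k^2/\mu^2+\rho_{n_{k-s}}^2/2.
\end{equation}
Summing over $k$ shows that $\sum_k\rho_{n_k}^2<\pinf$. The terms are
nonincreasing, so $k\rho_{n_k}^2\to 0$. If $\nu_n=k$ is large, then
$\tau_n\rho_n^2\leq k\rho_{n_k}^2/\mu$. Thus $\tau_n\rho_n^2\to 0$, and
Lemma~\ref{l:lag}\ref{l:lagiii} completes the proof.
\end{proof}

\subsection{Anchored iterations}

Halpern's anchoring \cite{Halpern} removes the need for
\eqref{e:serial} and improves the rate, provided that the anchoring
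parameter follows the clock. The scalar recursion \eqref{e:SS} is of
the type used by Sabach and Shtern \cite{SS}, and the last step of the
proof adapts the usual strong convergence argument \cite{Xu}.

\begin{theorem}
\label{t:3}
Suppose only that $T_0$ and $(T_i)_{i\in I}$ are nonexpansive and that
$\Fix T\neq\emp$. Take any schedule and $x_0\in\HH$, set
$z=\proj_{\Fix T}x_0$, and iterate
\begin{equation}
\label{e:halp}
\begin{array}{l}
\text{for}\;n=1,2,\ldots\\
\left\lfloor
\begin{array}{l}
y_n=T_0\big(\si\mu_iT_ix_{\pi_i(n)}\big)\\
\lambda_n=2/(\nu_n+2)\\
x_n=\lambda_nx_0+(1-\lambda_n)y_n.
\end{array}
\right.
\end{array}
\end{equation}
Then
\begin{equation}
\label{e:hrate}
(\forall n\in\NN^*)\quad\|y_n-Ty_n\|\leq
\si\mu_i\|y_n-x_{\pi_i(n)}\|\leq\frac{8\|x_0-z\|}{\nu_n+2}.
\end{equation}
If the schedule is recurrent, then $x_n\to z$ and $y_n\to z$ strongly.
\end{theorem}
\begin{proof}
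Set $\delta=\|x_0-z\|$. By induction, all the points $x_n$ and $y_n$
lie within $\delta$ of $z$, so $\|y_n-x_0\|\leq 2\delta$. Set
$s_n=\sum_{j<n}\|x_{j+1}-x_j\|$ and, for $n\geq 1$,
$\overline{s}_n=\si\mu_is_{\pi_i(n)}$ and
$\sigma_n=s_n-\overline{s}_n$. We have
$\|y_{n+1}-y_n\|\leq\overline{s}_{n+1}-\overline{s}_n$ and
\begin{equation}
x_{n+1}-x_n=(1-\lambda_n)(y_{n+1}-y_n)
+(\lambda_n-\lambda_{n+1})(y_{n+1}-x_0).
\end{equation}
Consequently,
\begin{equation}
\label{e:sig}
\sigma_{n+1}\leq\sigma_n-\lambda_n(\overline{s}_{n+1}-\overline{s}_n)
+2\delta(\lambda_n-\lambda_{n+1}).
\end{equation}
Let $k\geq 1$ be such that $n_{k+1}$ exists. Since
$\pi(n_{k+1})\geq n_k$, we have
$\overline{s}_{n_{k+1}}-\overline{s}_{n_k}\geq\sigma_{n_k}$. Summing
\eqref{e:sig} over $n_k\leq n<n_{k+1}$ therefore gives
\begin{equation}
\label{e:SS}
\sigma_{n_{k+1}}\leq\frac{k}{k+2}\,\sigma_{n_k}
+\frac{4\delta}{(k+2)(k+3)}.
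\end{equation}
Now $\sigma_{n_1}=\|x_1-x_0\|\leq 2\delta/3$ and
$(k+1)(k+4)\leq(k+2)(k+3)$, so $\sigma_{n_k}\leq 4\delta/(k+3)$ by
induction. If $\nu_n=k$, then \eqref{e:sig} also gives
$\sigma_n\leq\sigma_{n_k}$. Since
$\si\mu_i\|y_n-x_{\pi_i(n)}\|\leq\|y_n-x_n\|+\sigma_n
\leq 2\delta\lambda_n+\sigma_n$, we obtain \eqref{e:hrate}.

Suppose that the schedule is recurrent. Then $x_n-y_n\to 0$ and
$y_n-Ty_n\to 0$. Hence the weak sequential cluster points of the
bounded sequence $(x_n)_{n\in\NN}$ lie in $\Fix T$, and
$\varlimsup\scal{x_0-z}{x_n-z}\leq 0$. Let $\varepsilon>0$. For $n$
large,
\begin{align}
\|x_n-z\|^2&\leq(1-\lambda_n)^2\|y_n-z\|^2
+2\lambda_n\scal{x_0-z}{x_n-z}\nonumber\\
&\leq(1-\lambda_n)\max_{i\in I}\|x_{\pi_i(n)}-z\|^2
+\lambda_n\varepsilon.
\end{align}
Thus $b_n=(\|x_n-z\|^2-\varepsilon)_+$ satisfies
$b_n\leq(1-\lambda_n)\max_{i\in I}b_{\pi_i(n)}$. Set
$\beta_k=\max\menge{b_n}{\nu_n=k}$. If $\nu_n=k$, then
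$\nu_{\pi_i(n)}\in\{k-1,k\}$. For $k$ large, induction over these $n$
gives $\beta_k\leq k\beta_{k-1}/(k+2)$. Hence $\beta_k\to 0$ and
$\varlimsup\|x_n-z\|^2\leq\varepsilon$.
\end{proof}

\section{Convergence analysis for Problem~\ref{prob:1}}
\label{sec:4}

Henceforth the weights $(\mu_i)_{i\in I}$ are those of \eqref{e:mu}.
The clocks of a control are those of the prompt schedule
\begin{equation}
\label{e:pi}
\pi_i(n)=\max\big(\{0\}\cup\menge{j<n}{i\in I_j}\big),
\end{equation}
which is recurrent exactly when \eqref{e:R} holds. When $I_0=I$,
$\nu_n$ is the number of complete sweeps through $I$ made by
$I_0,\ldots,I_{n-1}$. Define
\begin{equation}
B\colon x\mapsto\si\omega_iL_i^*\big(F_i(L_ix)-p_i\big)
\quad\text{and}\quad
(\forall x\in C)\;\;r(x)=\min_{w\in N_Cx}\|Bx+w\|.
\end{equation}
The \emph{residual} $r$ vanishes exactly on $Z$, and it bounds the
violation of \eqref{e:vi}:
\begin{equation}
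\label{e:res}
(\forall x\in C)(\forall y\in C)\quad\scal{y-x}{Bx}\geq-r(x)\|y-x\|.
\end{equation}

\subsection{Main result}

\begin{theorem}
\label{t:main}
In the setting of Problem~\ref{prob:1}, let $(x_n)_{n\in\NN}$ be
generated by \eqref{e:alg} with any $\gamma\in\left]0,2\right[$, any
initial points, and any control.
\begin{enumerate}
\item\label{t:maini}
If $I_0=I$, then
\begin{equation}
\label{e:main}
(\forall y\in C)(\forall n\in\NN^*)\quad r(x_n)\leq r(y)+
\frac{\chi}{\gamma}\sqrt{\frac{2}{2-\gamma}}\;
\frac{\|x_0-y\|}{\sqrt{\tau_n}}.
\end{equation}
\end{enumerate}
If the control satisfies \eqref{e:R}, then the following hold for any
$I_0$:
\begin{enumerate}[resume]
\item\label{t:mainii}
$r(x_n)\to\inf r(C)$, and $(x_n/\tau_n)_{n\geq 1}$ converges strongly
to a vector of norm $\gamma\inf r(C)/\chi$.
\item\label{t:mainiii}
If $Z\neq\emp$, then $(x_n)_{n\in\NN}$ converges weakly to a point
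$\overline{x}\in Z$ and $r(x_n)=o(1/\sqrt{\tau_n})$. Moreover, the
outputs converge strongly, with
\begin{equation}
\si\omega_i\|F_i(L_ix_n)-F_i(L_i\overline{x})\|^2=o(1/\sqrt{\tau_n}).
\end{equation}
\item\label{t:mainiv}
If $Z=\emp$, then $\|x_n\|\to\pinf$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\begin{equation}
\label{e:Ti}
T_0=\proj_C\quad\text{and}\quad(\forall i\in I)\;\;
T_i\colon x\mapsto x-\gamma\|L_i\|^{-2}L_i^*\big(F_i(L_ix)-p_i\big).
\end{equation}
The operators $T_0$ and $(\Id-T_i)/\gamma$ are firmly nonexpansive.
Hence \eqref{e:av} holds with $\alpha_0=1/2$ for $T_0$ and with
$\alpha=\gamma/2$ for $T_i$, and $\theta=2/(2-\gamma)$. By
\eqref{e:mu}, $\si\mu_iT_i=\Id-(\gamma/\chi)B$, and therefore
$\Fix T=Z$. If $x=\proj_C(\si\mu_iT_iu_i)$, then
$\si\mu_i(T_iu_i-T_ix)\in(\gamma/\chi)(Bx+N_Cx)$, so that
\begin{equation}
\label{e:r1}
r(x)\leq\frac{\chi}{\gamma}\si\mu_i\|x-u_i\|.
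\end{equation}
In the other direction, if $y\in C$ and $w\in N_Cy$, then
$y=\proj_C(y+(\gamma/\chi)w)$, so that
\begin{equation}
\label{e:r2}
\|y-Ty\|\leq\frac{\gamma}{\chi}\,r(y).
\end{equation}
Let $N\in\NN^*$ be minimal with $I_0\cup\cdots\cup I_{N-1}=I$. For
$n\geq N$, we have $t_{i,n-1}=T_ix_{\pi_i(n)}$. Thus $(x_n)_{n\in\NN}$
is an $N$-orbit for \eqref{e:pi}, and $r(x_n)\leq\chi\rho_n/\gamma$ by
\eqref{e:r1}.

\ref{t:maini}: Combine Theorem~\ref{t:1}\ref{t:1i} with \eqref{e:r2}.

\ref{t:mainii}: By \eqref{e:r2},
$\chi\|v\|/\gamma\leq\inf r(C)\leq r(x_n)\leq\chi\rho_n/\gamma$ for
$n\geq N$. Now apply Theorem~\ref{t:1}\ref{t:1ii}.

\ref{t:mainiii}: The first two claims follow from
Theorem~\ref{t:1}\ref{t:1iii}. For $n\geq 1$, we have
$\scal{x_n-\overline{x}}{B\overline{x}}\geq 0$. Firm nonexpansiveness
and \eqref{e:res} then give
\begin{equation}
\si\omega_i\|F_i(L_ix_n)-F_i(L_i\overline{x})\|^2
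\leq\scal{x_n-\overline{x}}{Bx_n-B\overline{x}}
\leq r(x_n)\|x_n-\overline{x}\|,
\end{equation}
and $(x_n)_{n\in\NN}$ is bounded.

\ref{t:mainiv}: See Theorem~\ref{t:1}\ref{t:1iv}.
\end{proof}

\begin{remark}
\label{r:w}
In the arXiv version of \cite{CW}, the last line of \eqref{e:alg} has
$\omega_i$ in place of $\mu_i$. That iteration is \eqref{e:alg} for the
instance of Problem~\ref{prob:1} with weights proportional to
$\omega_i/\|L_i\|^2$, so Theorem~\ref{t:main} covers it as well. The
two instances have the same solutions if the norms $\|L_i\|$ are equal
or if the equations are consistent, but not in general. For
$\HH=C=\GG_1=\GG_2=\RR$, $F_1=F_2=L_1=\Id$, $L_2=2\,\Id$,
$(p_1,p_2)=(0,2)$, and $\omega_1=\omega_2=1/2$, the solution is $4/5$
before reweighting and $1/2$ after. Weights which compensate for
unequal step sizes, as in \eqref{e:mu}, are also used in \cite{MIM}.
\end{remark}

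\subsection{Sharpness}

We first check that \eqref{e:R} is necessary for the algorithm to solve
all solvable instances.

\begin{proposition}
Fix $(\omega_i)_{i\in I}$, $\gamma\in\left]0,2\right[$, and a control
which violates \eqref{e:R}. Then there are an instance of
Problem~\ref{prob:1} in $\RR$ with $Z=\{0\}$ and initial points such
that $\varliminf x_n>0$.
\end{proposition}
\begin{proof}
Take $C=\GG_i=\RR$, $L_i=\Id$, $F_i=\Id/2$, $p_i=0$, and
$x_0=t_{i,-1}=1$. Then all the numbers $t_{i,n}$ are strictly positive.
If $i$ is activated finitely many times, the lower bound
$x_{n+1}\geq\mu_it_{i,n}$ is eventually constant.
\end{proof}

Next, we show that $\tau_n$ gives the right rate for each individual
control. Set
\begin{equation}
\Lambda=\sup_{n\geq 1}\,\max_{i\in I}\,(\tau_n-\tau_{\pi_i(n)}).
\end{equation}
Since $\si\mu_i(\tau_n-\tau_{\pi_i(n)})=1$ and the terms are
nonnegative, $1\leq\Lambda\leq 1/\mu$ for every control. The proof uses
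planar rotations, a standard source of lower bounds for averaged
iterations \cite{DY}.

\begin{proposition}
\label{p:low}
Fix $(\omega_i)_{i\in I}$, $\gamma\in\left]0,2\right[$, and any control
with $I_0=I$. Consider the instances of Problem~\ref{prob:1} in which
$C=\GG_i=\HH$, $L_i=\Id$, $p_i=0$, and $Z=\{0\}$, so that $\chi=1$ and
$\mu_i=\omega_i$.
\begin{enumerate}
\item\label{p:lowi}
For every $n\in\NN^*$, there are such an instance in $\RR^2$ and a unit
vector $x_0$ for which $r(x_n)\geq 1/(4\sqrt{\Lambda\tau_n})$.
\item\label{p:lowii}
There is such an instance in $\ell^2$ with the following property: for
every strictly positive sequence $\varepsilon_n\to 0$, some $x_0$
yields $\sup_{n\geq 1}\sqrt{\tau_n}\,r(x_n)/\varepsilon_n=\pinf$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:lowi}: Identify $\RR^2$ with $\mathbb C$. Set
$\sigma=1/\sqrt{8\Lambda\tau_n}$ and
$\phi=\sigma^2+\mathrm{i}\,\sigma\sqrt{1-\sigma^2}$, and let each $F_i$
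be the multiplication by $\phi$. It is firmly nonexpansive because
$\operatorname{Re}\phi=|\phi|^2=\sigma^2$. Take $x_0=1$. For $j\geq 1$,
\begin{equation}
x_j=(1-\gamma\phi)u_j,\quad\text{where}\quad
u_j=\si\mu_ix_{\pi_i(j)}\quad\text{and}\quad
|1-\gamma\phi|^2=1-\gamma(2-\gamma)\sigma^2.
\end{equation}
In particular $|u_j|\leq 1$. We have $|x_1-x_0|=\gamma\sigma$ and
$|x_{j+1}-x_j|\leq\si\mu_i|x_{\pi_i(j+1)}-x_{\pi_i(j)}|$ for $j\geq 1$.
By \eqref{e:clock} and induction,
$|x_{j+1}-x_j|\leq\gamma\sigma(\tau_{j+1}-\tau_j)$ for all $j$. Hence
\begin{equation}
\si\mu_i|u_j-x_{\pi_i(j)}|^2\leq\si\mu_i|x_j-x_{\pi_i(j)}|^2
\leq\gamma^2\sigma^2\si\mu_i(\tau_j-\tau_{\pi_i(j)})^2
\leq\gamma^2\sigma^2\Lambda.
\end{equation}
It follows that
\begin{equation}
|x_j|^2\geq|u_j|^2-\gamma(2-\gamma)\sigma^2
\geq\si\mu_i|x_{\pi_i(j)}|^2-2\gamma\Lambda\sigma^2.
\end{equation}
Lemma~\ref{l:clock}\ref{l:clockiii} with $\xi_j=-|x_j|^2$ and $M=1$
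gives $|x_n|^2\geq 1-2\gamma\Lambda\sigma^2\tau_n\geq 1/2$. Since
$r(x_n)=\sigma|x_n|$, the claim follows.

\ref{p:lowii}: Take the Hilbert direct sum over $n$ of the instances in
\ref{p:lowi}. The bounded linear map $x_0\mapsto Bx_n$ has norm at
least $1/(4\sqrt{\Lambda\tau_n})$, and the uniform boundedness
principle yields the result.
\end{proof}

Thus, if $\gamma=1$, $I_0=I$, $\|L_i\|=1$ for all $i$, and
$d_Z(x_0)=1$, the worst-case value of $r(x_n)$ lies between
$1/(4\sqrt{\Lambda\tau_n})$ and $\sqrt{2/\tau_n}$, whatever the
control.

\begin{example}
Suppose that the mean age $\si\mu_i(n-\pi_i(n))$ of the stored
evaluations never exceeds $K$, as is the case under \eqref{e:K}. Then
Lemma~\ref{l:clock}\ref{l:clockiii} with $\xi_j=j$ and $\eta=K$ gives
$\tau_n\geq n/K$. In the setting of \cite[Proposition~4.6]{CW}, we thus
obtain $r(x_n)=o(1/\sqrt{n})$.
\end{example}

\begin{example}
Suppose that $I$ has $m$ elements, that $\mu_i=1/m$, and that $I_0=I$
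is followed by singletons in cyclic order. Then $\tau_n\geq 2n/(m+1)$
by the previous example. Set $g_n=\tau_n-\tau_{(n-m)_+}$, so that
$\Lambda=\sup_{n\geq 1}g_n$ and $\tau_{n+1}-\tau_n=g_n/m$ for
$n\geq 1$. Then $g_n=(1+1/m)^{n-1}$ for $1\leq n\leq m$, and each later
$g_n$ is the mean of the preceding $m$ values. Hence $\Lambda<3$, and
\eqref{e:main} is sharp up to a factor independent of $m$.
\end{example}

\begin{example}
If the blocks are drawn independently and
$\sum_{n\in\NN}\mathsf{P}(i\in I_n)=\pinf$ for every $i$, then
\eqref{e:R} holds almost surely by the Borel--Cantelli lemma, and so do
\ref{t:mainii}--\ref{t:mainiv} in Theorem~\ref{t:main}. Since the
theorem holds for each control, the blocks may also be chosen as
functions of the past iterates.
\end{example}

\subsection{Delays and strong convergence}

Algorithm \eqref{e:alg} contains the method of alternating projections,
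so it need not converge strongly \cite{Hundal}. Anchoring remedies
this, and both algorithms tolerate delays.

\begin{proposition}
\label{p:last}
In the setting of Problem~\ref{prob:1}, suppose that $Z\neq\emp$ and
define $T_0$ and $(T_i)_{i\in I}$ by \eqref{e:Ti}.
\begin{enumerate}
\item
If $\gamma\in\left]0,2\right[$, the conclusions of
Theorem~\ref{t:main}\ref{t:mainiii} hold for every $N$-orbit of a
serial recurrent schedule.
\item\label{p:lastii}
If $\gamma\in\left]0,2\right]$, then, for every schedule, algorithm
\eqref{e:halp} satisfies
\begin{equation}
(\forall n\in\NN^*)\quad
r(y_n)\leq\frac{8\chi\,d_Z(x_0)}{\gamma(\nu_n+2)}.
\end{equation}
If the schedule is recurrent, then $y_n\to\proj_Zx_0$ strongly.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\gamma=2$ the operators $(T_i)_{i\in I}$ are still nonexpansive,
and $\Fix T=Z$ and \eqref{e:r1} remain valid. Argue as in the proof of
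Theorem~\ref{t:main}, using Theorems~\ref{t:2} and \ref{t:3},
respectively.
\end{proof}

The order $1/\nu_n$ in Proposition~\ref{p:last}\ref{p:lastii} cannot be
improved in general: with a single operator evaluated at every
iteration, $\nu_n=n$, and no deterministic method has a worst-case
residual of order smaller than $1/n$ \cite{PR}. An accelerated rate
with stale evaluations was obtained by Nguyen-Trung and Tran-Dinh
\cite{NT} for cocoercive equations in Euclidean spaces under bounded
delays. Algorithm \eqref{e:halp} needs no bound on the delays, and
\eqref{e:clock} updates $\nu_n$ online from one stored integer per
operator.

\begin{thebibliography}{99}
\small

\bibitem{ACL}
R. Andersen, F. Chung, and K. Lang, Local graph partitioning using
PageRank vectors, \emph{Proc. 47th IEEE Symp. Found. Comput. Sci.},
pp. 475--486, 2006.

\bibitem{BBR}
J.-B. Baillon, R. E. Bruck, and S. Reich, On the asymptotic behavior of
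nonexpansive mappings and semigroups in Banach spaces,
\emph{Houston J. Math.}, vol. 4, pp. 1--9, 1978.

\bibitem{BC}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{CG}
P. L. Combettes and L. E. Glaudin, Solving composite fixed point
problems with block updates, \emph{Adv. Nonlinear Anal.}, vol. 10,
pp. 1154--1177, 2021. arXiv:2005.10235.

\bibitem{CW}
P. L. Combettes and Z. C. Woodstock, A variational inequality model for
the construction of signals from inconsistent nonlinear equations,
\emph{SIAM J. Imaging Sci.}, vol. 15, pp. 84--109, 2022. Numbering
refers to arXiv:2105.07380.

\bibitem{DY}
D. Davis and W. Yin, Convergence rate analysis of several splitting
schemes, in \emph{Splitting Methods in Communication, Imaging, Science,
and Engineering}, pp. 115--163. Springer, 2016.

\bibitem{Finito}
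A. J. Defazio, T. S. Caetano, and J. Domke, Finito: A faster,
permutable incremental gradient method for big data problems,
\emph{Proc. Int. Conf. Mach. Learn.}, 2014. arXiv:1407.2710.

\bibitem{Halpern}
B. Halpern, Fixed points of nonexpanding maps,
\emph{Bull. Amer. Math. Soc.}, vol. 73, pp. 957--961, 1967.

\bibitem{Huang}
X. Huang, K. Yuan, X. Mao, and W. Yin, Improved analysis and rates for
variance reduction under without-replacement sampling orders, 2021.
arXiv:2104.12112.

\bibitem{Hundal}
H. S. Hundal, An alternating projection that does not converge in norm,
\emph{Nonlinear Anal.}, vol. 57, pp. 35--61, 2004.

\bibitem{KN}
E. Kohlberg and A. Neyman, Asymptotic behavior of nonexpansive mappings
in normed linear spaces, \emph{Israel J. Math.}, vol. 38,
pp. 269--275, 1981.

\bibitem{MISO}
J. Mairal, Incremental majorization-minimization optimization with
application to large-scale machine learning, \emph{SIAM J. Optim.},
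vol. 25, pp. 829--855, 2015.

\bibitem{MIM}
K. Mishchenko, F. Iutzeler, and J. Malick, A distributed flexible
delay-tolerant proximal gradient algorithm, \emph{SIAM J. Optim.},
vol. 30, pp. 933--959, 2020. arXiv:1806.09429.

\bibitem{NT}
N. Nguyen-Trung and Q. Tran-Dinh, An accelerated fixed-point-based
framework with stale-memory oracles for asynchronous algorithms.
arXiv:2512.13547.

\bibitem{PR}
J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, \emph{Proc. Int. Conf. Mach. Learn.}, 2022.

\bibitem{Pazy}
A. Pazy, Asymptotic behavior of contractions in Hilbert space,
\emph{Israel J. Math.}, vol. 9, pp. 235--240, 1971.

\bibitem{SS}
S. Sabach and S. Shtern, A first order method for solving convex
bilevel optimization problems, \emph{SIAM J. Optim.}, vol. 27,
pp. 640--660, 2017.

\bibitem{Xu}
H.-K. Xu, Iterative algorithms for nonlinear operators,
\emph{J. London Math. Soc.}, vol. 66, pp. 240--256, 2002.

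\end{thebibliography}

\end{document}
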